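\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Optimal-Mixture Theorem\\ for Resource-Constrained Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mannor and Xu studied controlled multi-type branching processes under a linear resource constraint. For the deterministic process with a strictly positive reproduction matrix and revenue vector, they proved that the optimal growth rate is attained while the proportions of the types stay constant. We prove this theorem in half a page, by maximizing one continuous function on the simplex and forming one finite weighted sum along a trajectory. No dynamic programming, fixed-point theorem or convex duality is needed. The proof also gives a formula for the optimal rate and an explicit bound on the population at every finite horizon. We then deduce the extinction and growth results for the stochastic process, assuming that the offspring means are finite and positive and that each type can leave no offspring.
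\end{abstract}

\section{Introduction}

We consider a population of $K$ types in which a controller decides, in each round, which individuals reproduce. The number selected is limited by a budget that is linear in the current population. The main theorem of Mannor and Xu \cite[Theorem 1]{MX} concerns the deterministic version of this model with strictly positive parameters. It says that no strategy grows exponentially faster than the best strategy that keeps the composition of the population fixed. Our aim is an elementary proof of this theorem. The idea is already visible in a small example.

\subsection{Example: Pooling the Phases of a Marketing Cycle}
\label{sec:example}

In the marketing application of \cite{MX}, the vector $w(t)$ counts active customers by type, and their purchases pay for the coupons that recruit the next generation. Suppose that a firm alternates between two campaigns, and that after both it has $w(2)=\lambda^2w(0)$.

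The firm could instead run the two campaigns side by side, the first on a customer base $\lambda w(0)$ and the second on $w(1)$. Each campaign pays for itself, so the pair is affordable. In one round the pooled base $\lambda w(0)+w(1)$ becomes
\[
\lambda w(1)+w(2)=\lambda\bigl(\lambda w(0)+w(1)\bigr).
\]
Thus a fixed mixture grows as fast as the cycle.

\subsection{Overview of the Paper}

The same pooling works for any number $n$ of rounds. It does not require an exact cycle: it is enough that $w(n)$ be at least $\lambda^nw(0)$ in every coordinate. When the reproduction matrix is positive, a large population is large in every coordinate, so pooling turns any fast trajectory into a fast fixed mixture.

Section~\ref{sec:model} defines the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:num} applies them to an example from \cite{MX}. The entire proof of the main theorem is in Section~\ref{sec:pf1}. Section~\ref{sec:pf2} deduces the stochastic version. No result of \cite{MX} is used. We do not treat their separate description of the two-type case \cite[Theorem 2]{MX}.

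\subsection{Related Work}

Growth-optimal control of branching processes was studied by Pliska \cite{Pl} and by Rothblum and Whittle \cite{RW}. The model with a shared budget and the optimal-mixture theorem are due to Mannor and Xu \cite{MX}, and theirs is the only proof of that theorem that we know of in the literature. They project the dynamics onto the simplex and show that the discounted value functions are concave and uniformly Lipschitz. They then obtain an average-reward Bellman equation through the Arzel\`a--Ascoli theorem, and conclude with the theorems of Berge and Kakutani. None of these steps is needed here.

The admissible transitions form a convex cone, so the model is also an instance of the growth model of von Neumann \cite{vN} and Gale \cite{Ga}; see \cite{ES} for a survey. That theory offers a second route to the theorem. One finds a fastest balanced path by compactness, obtains a vector of prices from a separation theorem, and bounds the value of every other path at those prices. Positivity then converts the bound on value into a bound on population size. Our proof keeps the first and last of these steps. It replaces the separation theorem and the prices by a shift of the index in a finite sum.

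Both of our ingredients have classical antecedents. Maximizing a ratio over the simplex is Wielandt's approach to the Perron--Frobenius theorem \cite{Wi}, and the resulting number is the von Neumann expansion factor of the model. The sum is adapted from a standard device for a positive linear operator $A$: if $A^nx\ge\lambda^nx$, then $y=\sum_{t=0}^{n-1}\lambda^{-t}A^tx$ satisfies $Ay\ge\lambda y$. See \cite{Kr,Nu} for eigenvector theorems under this hypothesis. Our contribution is the observation that this device, applied to the actions of an arbitrary policy, suffices to prove the theorem of \cite{MX}.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

The parameters are a $K\times K$ \emph{reproduction matrix} $R$ and a \emph{revenue vector} $p\in\mathbb R^K$. As in \cite{MX}, all their entries are strictly positive. For $x\in\mathbb R_+^K$, put $\|x\|=\sum_ix_i$ and $\|x\|_p=\sum_ip_ix_i$. Both expressions are linear in $x$. We write $x\preceq y$ for coordinatewise inequality and $\mathbf 1$ for the all-ones vector. A \emph{mixture} is a point of the simplex $\Delta=\{x\in\mathbb R_+^K:\|x\|=1\}$.

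\subsection{Dynamic System}

The following system is called REAL in \cite{MX}.

\begin{definition}
From a population $w\in\mathbb R_+^K$, the controller may select for reproduction any sub-population in
\begin{equation}\label{eq:phi}
\phi(w)=\{s\in\mathbb R_+^K:\ s\preceq w,\ \ \|s\|\le\|w\|_p\}.
\end{equation}
A sequence $\{(w(t),s(t))\}_{t\ge0}$ with $w(0)\in\mathbb R_+^K\setminus\{0\}$ is \emph{feasible} if
\[
s(t)\in\phi(w(t))\quad\text{and}\quad w(t+1)=Rs(t)\qquad\text{for all }t\ge0.
\]
Its \emph{growth rate} is $\limsup_{n\to\infty}\frac1n\ln\|w(n)\|$, where $\ln0=-\infty$. The \emph{optimal growth rate} $\alpha^*$ is the supremum of the growth rates of all feasible sequences.
\end{definition}

These are exactly the sequences generated by the time-dependent policies of \cite{MX}. The per-stage rewards $\ln(\|w(t+1)\|/\|w(t)\|)$ used there telescope, so the average reward equals the growth rate. It is immediate from \eqref{eq:phi} that a positive multiple of a feasible sequence is feasible, and that $\phi(w)\subset\phi(w')$ whenever $w\preceq w'$.

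\section{Main Results}
\label{sec:results}

\subsection{Optimality of a Fixed Mixture}

For nonzero $u\in\mathbb R_+^K$, every coordinate of $Ru$ is positive. We may therefore define
\[
\ell(u)=\max\left\{\frac{u_1}{(Ru)_1},\ \dots,\ \frac{u_K}{(Ru)_K},\ \frac{\|u\|}{\|Ru\|_p}\right\}.
\]
Let
\[
\delta=\min_{i,j}\frac{R_{ij}}{R_{1j}+\dots+R_{Kj}}>0
\]
be the smallest share that any type has in the offspring of any type. The first assertion below is \cite[Theorem 1]{MX}, under the same hypotheses.

\begin{theorem}[Optimal Population Mixture]\label{thm:main}
Let all entries of $R$ and $p$ be strictly positive. Then $\alpha^*$ is finite, and there is a mixture $x^*\in\Delta$ such that
\[
w(t)=e^{\alpha^*t}x^*,\qquad t\ge0,
\]
are the populations of a feasible sequence. Moreover, $e^{\alpha^*}$ equals $\kappa=\max_{u\in\Delta}1/\ell(u)$, and every feasible sequence satisfies
\begin{equation}\label{eq:bound}
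\|w(n)\|\le\delta^{-1}\kappa^n\|w(0)\|,\qquad n\ge1.
\end{equation}
\end{theorem}

\begin{remark}[Initial conditions]
The rate $\alpha^*$ is attained from every $w(0)\ne0$. Let $s^*\in\phi(x^*)$ be the first action of the sequence in Theorem~\ref{thm:main}, so that $Rs^*=\kappa x^*$. The action $s(0)=\min\{1,p_1,\dots,p_K\}\,w(0)$ is admissible and makes $w(1)$ strictly positive, so $w(1)\succeq cx^*$ for some $c>0$. The actions $s(t)=c\kappa^{t-1}s^*$, $t\ge1$, are then admissible and give $w(t)=c\kappa^{t-1}x^*$ for $t\ge2$.
\end{remark}

\begin{remark}[Computation]
By the formula for $\kappa$, a number $\lambda>0$ is at most $\kappa$ exactly when the linear system
\begin{equation}\label{eq:lp}
u\in\Delta,\qquad \lambda u\preceq Ru,\qquad \lambda\le\|Ru\|_p
\end{equation}
has a solution $u$. Any solution gives a mixture $Ru/\|Ru\|$ that grows by the factor $\lambda$ under the action $\lambda u/\|Ru\|$. Bisection on $\lambda\in(0,\max_j\sum_iR_{ij}]$, with one linear program per step, therefore finds mixtures whose growth factors are arbitrarily close to $\kappa$. This is a standard method for von Neumann models (cf.\ \cite{HTW}). It applies for every $K$, including the case $K\ge3$ raised in \cite[Section 8]{MX}.
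\end{remark}

\subsection{Stochastic Branching Processes}

In the stochastic model the population $Z(t)$ lies in $\mathbb Z_+^K$, and $Z(0)\neq0$ is given. Knowing the history $\mathcal F_t$, the controller selects $S(t)\in\phi(Z(t))\cap\mathbb Z_+^K$. Each selected individual of type $j$ independently produces an offspring vector distributed as $\xi_j=(\xi_{1j},\dots,\xi_{Kj})$, and $Z(t+1)$ is the sum of these vectors. The process \emph{explodes} if $\limsup_t\|Z(t)\|=\infty$. The next statement corresponds to \cite[Theorem 3]{MX}.

\begin{theorem}\label{thm:stoch}
Suppose that $p$ is strictly positive, that $R_{ij}=\mathbb E\,\xi_{ij}\in(0,\infty)$ for all $i,j$, and that $\mathbb P(\xi_j=0)>0$ for all $j$. Let $\alpha^*$ be the optimal growth rate of the deterministic system with parameters $R$ and $p$.
\begin{enumerate}
\item Under every policy, $\limsup_t\frac1t\ln\|Z(t)\|\le\alpha^*$ almost surely. If $\alpha^*<0$, the process almost surely dies out in finite time.
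\item If $\alpha^*>0$, there is a policy under which
\begin{enumerate}
\item explosion has positive probability whenever $\min_iZ_i(0)$ is large enough;
\item almost surely on the event of explosion, $\frac1t\ln\|Z(t)\|\to\alpha^*$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\section{Numerical Example}
\label{sec:num}

The cancer model of \cite[Section 4.2]{MX} has
\[
R=\begin{pmatrix}0.75&0.4674\\1.2864&0.9258\end{pmatrix},\qquad p=(\beta,\beta),
\]
where $\beta$ is the largest fraction of cells that can survive a treatment. Put $\lambda=1$ and $u=(y,1-y)$ in \eqref{eq:lp}. We find that $\alpha^*\ge0$ exactly when some $y$ satisfies
\[
\frac{0.0742}{1.3606}\le y\le\frac{0.4674}{0.7174},\qquad \beta\,(1.3932+0.6432\,y)\ge1 .
\]
Taking $y$ as large as possible gives the threshold $\beta\approx0.552$. This agrees with the extermination fraction of $45\%$ reported in \cite{MX}. Here $\delta>1/3$, so \eqref{eq:bound} also shows that, at or below the threshold, $\|w(n)\|\le3\|w(0)\|$ for all $n$.

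\section{Proof of Theorem \ref{thm:main}}
\label{sec:pf1}

We first choose the best fixed mixture, and then compare an arbitrary feasible sequence with it by the pooling of Section~\ref{sec:example}.

\begin{proof}
By the definitions of $\phi$ and $\ell$, for $\lambda>0$ and nonzero $u\in\mathbb R_+^K$,
\begin{equation}\label{eq:iff}
\lambda u\in\phi(Ru)\iff\lambda\le1/\ell(u).
\end{equation}

\emph{Step 1: the best fixed mixture.} The function $\ell$ is positive and continuous on the compact set $\Delta$, and $\ell(cu)=\ell(u)$ for $c>0$. Hence $1/\ell$ attains its maximum $\kappa\in(0,\infty)$ over $\mathbb R_+^K\setminus\{0\}$ at some $u^*$, which we scale so that $\|Ru^*\|=1$. Put $x^*=Ru^*$ and $s^*=\kappa u^*$. By \eqref{eq:iff},
\begin{equation}\label{eq:fixed}
s^*\in\phi(x^*),\qquad Rs^*=\kappa x^*.
\end{equation}
Thus $\{(\kappa^tx^*,\kappa^ts^*)\}_{t\ge0}$ is feasible, and its growth rate is $\ln\kappa$.

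\emph{Step 2: no sequence is faster.} Take a feasible sequence, scaled so that $\|w(0)\|=1$, and fix $n\ge1$. To prove \eqref{eq:bound} we may assume $w(n)\ne0$. Define $\lambda>0$ by $\lambda^n=\delta\|w(n)\|$. For every $i$,
\[
w_i(n)=\sum_jR_{ij}\,s_j(n-1)\ \ge\ \delta\sum_{j,k}R_{kj}\,s_j(n-1)=\delta\|w(n)\|=\lambda^n,
\]
so $\lambda^{-n}w(n)\succeq\mathbf 1\succeq w(0)$. Now pool the first $n$ rounds:
\[
u=\sum_{t=0}^{n-1}\lambda^{-t-1}s(t),\qquad v=\sum_{t=0}^{n-1}\lambda^{-t}w(t).
\]
Multiplying the constraints $s(t)\preceq w(t)$ and $\|s(t)\|\le\|w(t)\|_p$ by $\lambda^{-t}$ and adding over $t$ gives $\lambda u\in\phi(v)$. Since $Rs(t)=w(t+1)$, we also have
\[
Ru=\sum_{t=1}^{n}\lambda^{-t}w(t)=v+\lambda^{-n}w(n)-w(0)\succeq v .
\]
Therefore $u\ne0$ and $\lambda u\in\phi(Ru)$, and \eqref{eq:iff} gives $\lambda\le\kappa$. This says that $\delta\|w(n)\|\le\kappa^n$, which is \eqref{eq:bound}.

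By \eqref{eq:bound}, no growth rate exceeds $\ln\kappa$. Hence $\alpha^*=\ln\kappa$, and the sequence of Step 1 is the one required.
\end{proof}

\section{Proof of Theorem \ref{thm:stoch}}
\label{sec:pf2}

We follow the plan of \cite[Section 7]{MX}: take expectations for the upper bound, and round a multiple of $s^*$ to integers for the lower bound.

\begin{proof}
\emph{Part 1.} The constraints in \eqref{eq:phi} are linear, and $\mathbb EZ(t+1)=R\,\mathbb ES(t)$. So $\{(\mathbb EZ(t),\mathbb ES(t))\}_{t\ge0}$ is feasible. For $\lambda>\kappa$, Markov's inequality and \eqref{eq:bound} give
\[
\mathbb P\bigl(\|Z(t)\|\ge\lambda^t\bigr)\le\delta^{-1}\|Z(0)\|\,(\kappa/\lambda)^t .
\]
By the Borel--Cantelli lemma, almost surely $\|Z(t)\|<\lambda^t$ for all large $t$. Letting $\lambda\downarrow\kappa$ along a sequence proves the first claim. If $\kappa<1$, the choice $\lambda=1$ proves extinction.

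\emph{Part 2.} The vector $x^*=Ru^*$ is strictly positive. Use the policy
\[
S(t)=\lfloor m(t)s^*\rfloor,\qquad m(t)=\min_i Z_i(t)/x_i^*,
\]
with rounding done coordinatewise. Since $Z(t)\succeq m(t)x^*$, it is admissible by \eqref{eq:fixed}, and
\[
\|S(t)\|\le m(t)\le\|Z(t)\|,\qquad RS(t)\succeq\kappa\,m(t)x^*-R\mathbf 1 .
\]
Fix $\lambda\in(1,\kappa)$ and $\eta\in(\lambda/\kappa,1)$. Because $-\theta^{-1}\ln\mathbb Ee^{-\theta\xi_{ij}}\to R_{ij}$ as $\theta\downarrow0$, there is $\theta>0$ with $\mathbb Ee^{-\theta\xi_{ij}}\le e^{-\theta\eta R_{ij}}$ for all $i,j$. Markov's inequality for $e^{-\theta Z_i(t+1)}$ and a union bound over $i$ give
\begin{equation}\label{eq:tail}
\mathbb P\bigl(m(t+1)<\lambda m(t)\mid\mathcal F_t\bigr)
\le\sum_i e^{\theta\lambda m(t)x_i^*-\theta\eta(RS(t))_i}\le a\,e^{-b\,m(t)},
\end{equation}
where $a=\sum_ie^{\theta\eta(R\mathbf 1)_i}$ and $b=\theta(\eta\kappa-\lambda)\min_ix_i^*>0$.

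For $M>0$, let $\tau$ be the first time at which $m(t)\ge M$. Sum \eqref{eq:tail} over the possible times of a first failure of the inequality $m(\tau+k)\ge\lambda^kM$. This shows that, given $\tau<\infty$, the inequality holds for all $k\ge0$ except with probability at most
\[
\varepsilon_M=a\sum_{k\ge0}e^{-b\lambda^kM},
\]
and $\varepsilon_M\to0$ as $M\to\infty$. If $\min_iZ_i(0)\ge M$, then $\tau=0$. Choosing $M$ with $\varepsilon_M<1$ proves (a).

For (b), consider the event that $\sup_tm(t)=\infty$ and $\liminf_t\frac1t\ln\|Z(t)\|<\ln\lambda$. Its probability is at most $\varepsilon_M$ for every $M$, hence zero. Letting $\lambda\uparrow\kappa$ along a sequence and using Part 1, we get $\frac1t\ln\|Z(t)\|\to\alpha^*$ almost surely on $\{\sup_tm(t)=\infty\}$.

Finally, let $q=\min_j\mathbb P(\xi_j=0)>0$. Whenever $m(t)\le M$, at most $M$ individuals reproduce, so $Z(t+1)=0$ with conditional probability at least $q^M$. The probability that $m(t)\le M$ and $Z(t+1)\neq0$ for all $t<n$ is thus at most $(1-q^M)^n$, which tends to zero. Hence explosion almost surely implies $\sup_tm(t)=\infty$, and (b) follows.
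\end{proof}

\section{Conclusions and Future Work}

With positive parameters, a fixed mixture is optimal because the rounds of any strategy can be run side by side, with geometric weights, without violating the budget. The proof identifies the optimal mixture through a maximizer of $1/\ell$, but it does not say which types that maximizer favors. A natural next step is to use the linear system \eqref{eq:lp} to look for a priority rule that extends the two-type description in \cite[Theorem 2]{MX} to general $K$.

\end{document}
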